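# Jumps of Marton's Error Exponent under Difference Distortion Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marton's error exponent for fixed-length lossy source coding can jump as a function of the rate. Ahlswede showed this with a specially designed distortion matrix, and Jitsumatsu's method for computing the exponent handles such cases by a global search over a slope parameter. We determine which of the usual distortion measures are free of jumps. Let $d(x,y)=\phi(x-y)$ on $\mathbb R^m$ or $\mathbb Z^m$, where $\phi\ge0$ is continuous, even, zero only at the origin, and tends to infinity. Let the reconstruction alphabet be either the source alphabet or the whole space. We prove that the exponent is continuous for every finite-alphabet source if and only if $m=1$ and $d$ is a multiple of the absolute error. For every other such $\phi$, every sufficiently small distortion level and every $K$, some source has $K$ jumps of height at least $K$. Jumps also occur for a textbook source. Under squared error with real-valued reconstruction, the uniform source on $n$ equally spaced points, with $n=3$ or $n\ge5$, has a discontinuous exponent for an interval of distortion levels.

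## I. Introduction

For a memoryless Gaussian source of unit variance under squared error, the optimal error exponent at rate $R$ and distortion level $\Delta<1$ is [1]

$$
\tfrac12(\tau-1-\log\tau),\qquad \tau=\max\{1,\Delta e^{2R}\}.
$$

All logarithms are natural. This function is continuous in $R$. Marton's exponent [2] for a finite source under Hamming distortion is continuous as well [3]. Ahlswede [3] showed that continuity fails in general. His distortion measure has two blocks, with different Hamming-type costs inside them and a large penalty between them. It is natural to hope that the measures used in practice do not behave in this way.

The question matters for computation. Blahut's exponent [4] is only the lower convex envelope of Marton's [5], so it misses every jump. Jitsumatsu [6] found an exact two-parameter expression for the inverse of Marton's exponent and evaluated it on a grid. Ye et al. [7] removed the grid in one parameter, but kept the global search over the slope $\nu$. The discontinuous examples in [6] and [7] are instances of Ahlswede's construction. They have one jump and at least 520 source letters. We know of no earlier example for squared error.

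This paper shows that the hope fails with exactly one exception. We consider continuous, even difference distortion measures on $\mathbb R^m$ or $\mathbb Z^m$ that vanish only at zero error and tend to infinity. Among them, scalar absolute error is the only one whose exponent is continuous for all finite sources. Every other one, including squared error and every norm in dimension two or more, allows arbitrarily many jumps of arbitrary height at each sufficiently small distortion level (Theorem 1). For these measures the objective of the search over $\nu$ can have arbitrarily many local maxima. We also show that under squared error with real-valued reconstruction, the uniform source on $\{-1,0,1\}$ already has a jump at suitable distortion levels. So does the uniform source on any five or more equally spaced points (Theorem 2).

We use several earlier ideas. The use of widely separated blocks comes from [3]. Our basic quantity is the value of the linear program that appears in [6] when the second parameter vanishes. For absolute error, we evaluate it with the formula of Leinster and Willerton [8] for the magnitude of a subset of the line. Its expansion at small slopes follows the marginal-value argument for matrix games [9]. The splitting of reconstruction points under squared error, which underlies Section IV, was studied by Rose [10].

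## II. The Error Exponent under a Difference Distortion Measure

Let $\mathcal S$ be $\mathbb R^m$ or $\mathbb Z^m$, and let $d(x,y)=\phi(x-y)$. We assume the following throughout.

**(A)** The function $\phi:\mathcal S\to[0,\infty)$ is continuous and even, vanishes exactly at $0$, and satisfies $\phi(z)\to\infty$ as $\|z\|\to\infty$.

No convexity or monotonicity is assumed. We call $d$ an *absolute error* if $m=1$ and $\phi(z)=c|z|$ for some $c>0$.

A source is a distribution $P$ of full support on a finite set $\mathcal X\subset\mathcal S$. For the reconstruction alphabet we fix one of two conventions: $\mathcal Y=\mathcal X$, as in Ahlswede's example, or $\mathcal Y=\mathcal S$.

We also use other finite sets $B\subset\mathcal S$ as source alphabets. Put $\delta_B=\max_{x,x'\in B}d(x,x')$. Under the first convention let $\mathcal Y_B=B$. Under the second let

$$
\mathcal Y_B=\{y\in\mathcal S:\min_{x\in B}d(x,y)\le\delta_B\}.
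$$

This set is compact. Nothing is lost by restricting to it, since a point outside it is worse than any point of $B$ for every source letter.

Write $R(\Delta|q)$ for the rate distortion function of a distribution $q$ on $\mathcal X$, and put $R_{\max}=\max_qR(\Delta|q)$. For $0<\Delta<\Delta_{\max}:=\min_y\mathrm E_P\,d(X,y)$, Marton's exponent is

$$
E_{\rm M}(R)=E_{\rm M}(R|\Delta,P)=\min_{q:\,R(\Delta|q)\ge R}D(q\|P),\qquad 0\le R\le R_{\max}.
$$

For $\nu\ge0$ define

$$
F(q,\nu)=\min_p\Big[-\sum_xq(x)\log \mathrm E_p\,e^{-\nu d(x,Y)}\Big],\qquad L(q,\nu)=F(q,\nu)-\nu\Delta,
$$

where $p$ ranges over the distributions on the reconstruction alphabet.

**Lemma 1.** $R(\Delta|q)=\sup_{\nu\ge0}L(q,\nu)$.

For finite alphabets this is [6, Lemma 2]; see also [11]. The compact case follows by approximating $\mathcal Y_{\mathcal X}$ with finite subsets that contain $\mathcal X$. The next properties follow from the definitions and compactness.

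**Property 1.**

a) $F$ is continuous, concave in $q$ and non-decreasing in $\nu$. Also $F(q,0)=0$ and $F\le\log|\mathcal X|$. Hence the supremum in Lemma 1 is attained at some $\nu\le(\log|\mathcal X|)/\Delta$, and $R(\Delta|q)$ is continuous in $q$.

b) $E_{\rm M}$ is non-decreasing and left-continuous. It vanishes for $R\le R(\Delta|P)$, and $R(\Delta|P)>0$.

We say that $E_{\rm M}$ has a *jump* at $R<R_{\max}$ if $E_{\rm M}(R+0)-E_{\rm M}(R)$ is positive, and we call this number its *height*.

For finite alphabets, [6, Theorem 2] and its proof express the inverse function of $E_{\rm M}$ as $\sup_{\nu\ge0}J_E(\nu)$, where

$$
J_E(\nu)=\inf_{\mu\ge0}\big[-\nu\Delta+\mu E+G^{(\mu,\nu)}(P)\big]=\max_{q:\,D(q\|P)\le E}L(q,\nu). \tag{1}
$$

Here $G^{(\mu,\nu)}(P)=\max_q[F(q,\nu)-\mu D(q\|P)]$. The maximization over $\nu$ is the nonconvex part of the computation.

## III. Main Result

We reach the classification in four steps. The first settles absolute error. The second finds, for every other measure, a cluster of at most three points whose linear program has positive curvature at $\nu=0$. The last two steps turn this cluster into any number of jumps.

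### 1) The linear program at $\mu=0$

**Definition 1.** For a finite set $B\subset\mathcal S$ and $\nu\ge0$, define $N_B(\nu)$ by

$$
\frac1{N_B(\nu)}=\max_p\min_{x\in B}\mathrm E_p\,e^{-\nu d(x,Y)}=\min_q\max_{y\in\mathcal Y_B}\mathrm E_q\,e^{-\nu d(X,y)}. \tag{2}
$$

Here $p$ is a distribution on $\mathcal Y_B$ and $q$ is one on $B$.

The two expressions agree by the minimax theorem. The function $N_B$ is continuous and non-decreasing, with $1=N_B(0)\le N_B\le|B|$. It exceeds $1$ when $\nu>0$ and $|B|\ge2$. The next lemma identifies $\log N_{\mathcal X}(\nu)$ with $G^{(0,\nu)}(P)$, as in [6], and describes the maximizers.

**Lemma 2.** We have $F(q,\nu)\le\log N_{\mathcal X}(\nu)$, with equality if and only if $q$ is optimal in (2).

*Proof:* Write $N=N_{\mathcal X}(\nu)$. Inserting an optimal $p$ of (2) in the definition of $F$ gives the inequality. If $q$ is optimal, Jensen's inequality gives $F(q,\nu)\ge\log N$.

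Conversely, suppose $F(q,\nu)=\log N$. Mixing an optimal $p$ with a point mass at $y$ gives

$$
\log N\le-\sum_xq(x)\log\big[(1-\epsilon)/N+\epsilon e^{-\nu d(x,y)}\big],\qquad 0\le\epsilon\le1 .
$$

Equality holds at $\epsilon=0$. Differentiating there yields $\mathrm E_q\,e^{-\nu d(X,y)}\le1/N$. ∎

**Lemma 3.** Under absolute error, every local maximum of $q\mapsto R(\Delta|q)$ with positive value is global.

*Proof:* Let $\mathcal X=\{x_1<\dots<x_n\}$ and $\nu>0$. Put $t_i=\tanh(\nu d(x_i,x_{i+1})/2)$ for $0<i<n$, and $t_0=t_n=1$. By [8, Theorem 4 and its proof], the matrix $Z=(e^{-\nu d(x_i,x_j)})$ is invertible, and $Zw=\mathbf 1$ for $w_i=(t_{i-1}+t_i)/2>0$.

The function $y\mapsto\sum_iw_ie^{-\nu d(x_i,y)}$ equals $1$ on $\mathcal X$. It is convex between consecutive letters and decays outside $[x_1,x_n]$, so it is at most $1$ everywhere. Thus, under either convention, $q_\nu=w/\sum_iw_i$ is optimal on both sides of (2), and

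$$
N_{\mathcal X}(\nu)=1+\sum_{i=1}^{n-1}\tanh\big(\nu d(x_i,x_{i+1})/2\big). \tag{3}
$$

The optimal $p=q_\nu$ charges every letter, so any optimal $q$ satisfies $Zq=\mathbf 1/N_{\mathcal X}(\nu)$. Hence $q_\nu$ is the only maximizer of $F(\cdot,\nu)$. By (3), the function $\psi(\nu)=\log N_{\mathcal X}(\nu)-\nu\Delta$ is concave.

Now let $q$ be a local maximizer with $R(\Delta|q)=L(q,\nu)>0$, so that $\nu>0$. Since $L(\cdot,\nu)\le R(\Delta|\cdot)$, the point $q$ locally maximizes the concave function $L(\cdot,\nu)$. Therefore $q=q_\nu$. For $\nu'$ near $\nu$, the point $q_{\nu'}$ is near $q$, and

$$
\psi(\nu')\le R(\Delta|q_{\nu'})\le R(\Delta|q)=\psi(\nu).
$$

By concavity, $\psi(\nu)=\max\psi=R_{\max}$. ∎

### 2) Curvature at small slopes

**Definition 2.** For $|B|\ge2$, let

$$
\gamma_B=\min_p\max_{x\in B}\mathrm E_p\,d(x,Y)=\max_u\min_{y\in\mathcal Y_B}\mathrm E_u\,d(X,y)>0. \tag{4}
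$$

Fix an optimal $u$. Let $\kappa_B$ be the maximum of $\mathrm E_{u\times p}\,d(X,Y)^2$ over the compact set of optimal $p$, and put $c_B=\gamma_B^2-\kappa_B/2$.

**Lemma 4.** We have $N_B(\nu)\le e^{\gamma_B\nu}$ for all $\nu\ge0$, and

$$
N_B(\nu)\ge1+\gamma_B\nu+c_B\nu^2-o(\nu^2)\qquad(\nu\downarrow0).
$$

The function (3) has no quadratic term at $\nu=0$. The next lemma shows that this singles out absolute error.

**Lemma 5.** Every two-point set $B$ has $c_B\ge0$. If $d$ is not an absolute error, some set $B$ of two or three points has $c_B>0$.

### 3) A mixture with many peaks

Given finite sets $B_1,\dots,B_k$ and positive weights $w_0,\dots,w_k$ with sum $1$, put

$$
\bar N(\nu)=w_0+\sum_{j=1}^kw_jN_{B_j}(\nu),\qquad f(\nu)=\log\bar N(\nu)-\nu\Delta. \tag{5}
$$

The weight $w_0$ is reserved for isolated points.

**Lemma 6.** Suppose $d$ is not an absolute error. There is $\Delta_\phi>0$ such that, for every $\Delta\in(0,\Delta_\phi)$ and every $k\ge1$, one can choose sets $B_j$, rational weights with $w_0>1/2$, and positive numbers $\sigma_1,\dots,\sigma_k$ with the following properties. Here $\sigma_0=\infty$ and $1\le j\le k$.

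a) $2\sigma_j<\sigma_{j-1}$, and $f<0$ on each interval $[\sigma_j,2\sigma_j]$ and on $(0,\sigma_k]$.

b) The peak heights $f_j=\max\{f(\nu):2\sigma_j\le\nu\le\sigma_{j-1}\}$ satisfy $f_1>\dots>f_k>0$.

c) $\sqrt{f_j/2}<\tfrac12\big(e^{-\sigma_j\Delta}-e^{-2\sigma_j\Delta}\big)$.

The first peak comes from the cluster with $c_B>0$. Each further peak comes from a pair of distant points. Lemmas 4–6 are proved in Section V.

### 4) Placing the clusters

Let $M\ge4$ be a common denominator of the weights. Form $\mathcal X$ from $M$ clusters: $Mw_0$ single points, and $Mw_j$ translates of $B_j$ for each $j\ge1$. Place different clusters at Euclidean distance at least $s$ from one another. Let $A$ be the set of single points, and put $\lambda(\nu)=w_0/\bar N(\nu)$. Denote the binary divergence by $D_2$.

**Lemma 7.** For all $q$ and $\nu$,

$$
L(q,\nu)\le\log M+f(\nu)-D_2\big(q(A)\,\|\,\lambda(\nu)\big). \tag{6}
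$$

For fixed $\nu>0$, we have $\max_qL(q,\nu)\to\log M+f(\nu)$ as $s\to\infty$.

*Proof:* For each cluster $C$, let $p_C$ and $q_C$ be optimal in (2). We suppress the argument $\nu$ and put $t=q(A)$. Let $p$ spread mass $t$ uniformly on $A$. Let it spread the remaining mass over the $p_C$ of the other clusters, in proportion to $N_C$. These $N_C$ sum to $M(\bar N-w_0)$. Hence

$$
F(q,\nu)\le t\log\frac{Mw_0}{t}+(1-t)\log\frac{M(\bar N-w_0)}{1-t}=\log(M\bar N)-D_2(t\|\lambda),
$$

which is (6).

For the limit, take $q=\sum_CN_Cq_C/(M\bar N)$, summed over all clusters, and fix $y\in\mathcal Y$. A cluster $C$ nearest to $y$ satisfies $N_C\,\mathrm E_{q_C}e^{-\nu d(X,y)}\le1$. (When $\mathcal Y=\mathcal X$, this cluster contains $y$.) Every other cluster is at distance at least $s/2$ from $y$. By (A),

$$
\mathrm E_q\,e^{-\nu d(X,y)}\le\frac{1+o(1)}{M\bar N}
$$

uniformly in $y$. The claim now follows from (2), Lemma 2 and (6). ∎

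We can now state the classification. Let $Q_C$ denote the uniform distribution on a finite set $C$.

**Theorem 1.** Assume (A), and fix either convention $\mathcal Y=\mathcal X$ or $\mathcal Y=\mathcal S$.

a) If $d$ is an absolute error, then $E_{\rm M}(\cdot|\Delta,P)$ is continuous on $[0,R_{\max}]$ for every source $P$ and every $\Delta\in(0,\Delta_{\max})$.

b) Otherwise, there is $\Delta_\phi>0$ such that for every $\Delta\in(0,\Delta_\phi)$ and every integer $K\ge1$, some source with $\Delta<\Delta_{\max}$ has at least $K$ jumps, each of height at least $K$. The source can be taken of the form $P=\xi Q_A+(1-\xi)Q_{\mathcal X\setminus A}$.

*Proof:* a) By Property 1, it suffices to prove right continuity at $R\in(0,R_{\max})$. Let $q$ attain $E_{\rm M}(R)$. By Lemma 3, every neighborhood of $q$ contains a $q'$ with $R(\Delta|q')>R$. Since $D(\cdot\|P)$ is continuous, $E_{\rm M}(R+0)=E_{\rm M}(R)$.

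b) Apply Lemma 6 with $k=K+1$ and construct $\mathcal X$ as above. By Lemma 6c) and $w_0>1/2$,

$$
\theta:=\min_i\Big[w_0\big(e^{-\sigma_i\Delta}-e^{-2\sigma_i\Delta}\big)-\sqrt{f_i/2}\Big]>0.
$$

Since $f(\sigma_j)<0$, we have $\lambda(\sigma_j)>w_0e^{-\sigma_j\Delta}$. Choose $\epsilon>0$ smaller than $f_k$ and than every $f_j-f_{j+1}$, and such that

$$
\lambda(\sigma_j)-\sqrt{\epsilon/2}\ge w_0e^{-\sigma_j\Delta}\quad\text{for all }j.
$$

Take $s$ so large that the limit in Lemma 7 is reached within $\epsilon$ at one maximizing point of each of the $k$ peaks. Since $|A|\ge2$, we may also require $\min_y\mathrm E_{Q_A}d(X,y)>2\Delta$.

For $1\le j\le K$ define

$$
R_j=\max_q\max_{0\le\nu\le\sigma_j}L(q,\nu).
$$

The maximum of $f$ on $[0,\sigma_j]$ is $f_{j+1}$. Hence $f_{j+1}-\epsilon\le R_j-\log M\le f_{j+1}$, and so

$$
\log M<R_K<\dots<R_1<R_{\max}.
$$

Let $(q_j,\nu_j)$ attain $R_j$. By (6), $D_2(q_j(A)\|\lambda(\nu_j))\le\epsilon$. Since $\lambda$ is non-increasing, Pinsker's inequality gives

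$$
q_j(A)\ge\lambda(\sigma_j)-\sqrt{\epsilon/2}\ge w_0e^{-\sigma_j\Delta}. \tag{7}
$$

Next suppose $R(\Delta|q)>R_j$. Then $L(q,\nu)>\log M$ for some $\nu>\sigma_j$. By (6), $f(\nu)>0$, so $2\sigma_i\le\nu\le\sigma_{i-1}$ for some $i\le j$. It follows that $\lambda(\nu)\le w_0e^{-2\sigma_i\Delta}$, and (6) also gives $D_2(q(A)\|\lambda(\nu))\le f_i$. Therefore

$$
q(A)\le w_0e^{-2\sigma_i\Delta}+\sqrt{f_i/2}\le w_0e^{-\sigma_i\Delta}-\theta\le w_0e^{-\sigma_j\Delta}-\theta. \tag{8}
$$

Finally, let $P=\xi Q_A+(1-\xi)Q_{\mathcal X\setminus A}$ with $1/2\le\xi<1$. Then $\Delta<\Delta_{\max}$, and

$$
D(q\|P)=(1-q(A))\log\frac1{1-\xi}+O(1)
$$

uniformly in $q$ and $\xi$. We have $E_{\rm M}(R_j)\le D(q_j\|P)$. On the other hand, (7) and (8) give

$$
E_{\rm M}(R_j+0)\ge D(q_j\|P)+\theta\log\frac1{1-\xi}-O(1). \tag{9}
$$

For $\xi$ close to $1$, each $R_j$ is thus a jump of height greater than $K$. ∎

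**Remark 1.** Part b) limits how far the method of [6] can be simplified. Take $\mathcal Y=\mathcal X$, the source just constructed, and $E=E_{\rm M}(R_{\max})$. By (9), every $q_j$ is feasible in (1). Thus $R_j$ is the maximum of $J_E$ on $[0,\sigma_j]$, while $J_E(\sigma_j)<\log M$. Counting the global maximum, $J_E$ has at least $K+1$ local maxima with distinct values.

Blahut's exponent is no substitute. It is a convex minorant of $E_{\rm M}$, so it is continuous at $R_j$. It therefore falls short by at least $K$ at rates just above $R_j$.

**Remark 2.** If $\mathcal S=\mathbb R^m$ and $\phi$ is a positive power of a norm, rescaling the alphabet extends part b) to every $\Delta>0$. The growth condition in (A) cannot be dropped, because Hamming distortion on $\mathbb Z$ produces no jumps [3]. Part a) asserts continuity only; it does not assert that Marton's and Blahut's exponents agree.

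## IV. The Uniform Source under Squared Error

The sources in Theorem 1 have large alphabets and very uneven probabilities. Under squared error, a single jump needs neither feature.

In this section $d(x,y)=(x-y)^2$ and $\mathcal Y=\mathbb R$. The alphabet $\mathcal X$ consists of $n$ equally spaced points with extreme points $\pm1$, and $P$ is uniform. Then $D(q\|P)=\log n-H(q)$ and $\Delta_{\max}=\frac{n+1}{3(n-1)}>\frac13$.

**Theorem 2.** Let $n=3$ or $n\ge5$. There are $\Delta_0\in(0.19,1/3)$ and $\theta>0$, depending on $n$, such that $E_{\rm M}(\cdot|\Delta,P)$ has a jump of height at least $\theta$ for all $\Delta>\Delta_0$ sufficiently close to $\Delta_0$. For each such $\Delta$, the same is true when $\mathcal Y$ is a sufficiently fine finite symmetric grid in $[-1,1]$ containing $\mathcal X$.

The jump comes from a competition with the binary distribution $Q=Q_{\{-1,1\}}$. By symmetry, $Q$ is optimal in (2) for the alphabet $\{-1,1\}$. Lemma 2 gives

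$$
g_1(\nu):=F(Q,\nu)=\min_{a\ge0}\big[\nu+\nu a^2-\log\cosh(2\nu a)\big]. \tag{10}
$$

The minimizer is $a=0$ for $\nu\le1/2$. For $\nu>1/2$ it is the positive root of $a=\tanh(2\nu a)$. The function $g_1$ is concave, with $g_1'=1-a^2$.

Put $g=\log N_{\mathcal X}$. The following lemma is proved in the Appendix.

**Lemma 8.** Let $n=3$ or $n\ge5$. There is $\nu_c>1/2$ such that $\Delta_c:=g_1'(\nu_c)$ lies in $(0.19,0.21)$ and the following hold.

a) $g=g_1$ on $[0,\nu_c]$. For $0<\nu<\nu_c$, every maximizer of $F(\cdot,\nu)$ is supported on $\{-1,1\}$.

b) $g(\nu)>g(\nu_c)+\Delta_c(\nu-\nu_c)$ for $\nu$ slightly larger than $\nu_c$.

c) $g(\nu)\le g(\nu_c)+(\nu-\nu_c)/3$ for all $\nu\ge\nu_c$.

*Proof of Theorem 2:* Define the continuous functions

$$
R_-(\Delta)=\max_{0\le\nu\le\nu_c}[g(\nu)-\nu\Delta],\qquad R_+(\Delta)=\max_{\nu\ge\nu_c}[g(\nu)-\nu\Delta].
$$

By Lemma 8, $R_+(\Delta_c)>R_-(\Delta_c)$ and $R_+(1/3)<R_-(1/3)$. Let $\Delta_0$ be the largest point of $(\Delta_c,1/3)$ at which they agree, and call the common value $R_0$. Since $g_1'(\nu_c)<\Delta_0<g_1'(0)$, we have $R_0>0$ and

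$$
g_1(\nu)-\nu\Delta_0<R_0\quad\text{for all }\nu\ge\nu_c. \tag{11}
$$

Consider a pair $(q,\nu)$ with $F(q,\nu)-\nu\Delta_0=R_0$. Then $q$ maximizes $F(\cdot,\nu)$. If $\nu\le\nu_c$, then in fact $0<\nu<\nu_c$, and Lemma 8a) gives $H(q)\le\log2$.

If $\nu\ge\nu_c$ and $q$ is symmetric about $0$, we claim that $H(q)>\log2$. Let $w$ be the mass of $q$ at $0$. Lemma 2 with $y=0$ gives $w\le e^{-g(\nu)}\le e^{-1/2}<2/3$. Let $h$ be the binary entropy function. By symmetry,

$$
H(q)\ge h(w)+(1-w)\log2,
$$

with equality only if the rest of the mass lies on a single pair $\{-x,x\}$. The right side is concave in $w$. It equals $\log2$ at $w=0$ and exceeds $\log2$ at $w=2/3$. So the claim can fail only for $q=Q_{\{-x,x\}}$. In that case scaling gives $F(q,\nu)=g_1(x^2\nu)\le g_1(\nu)$, which contradicts (11).

By compactness, there are $\epsilon\in(0,R_0)$ and $\theta>0$ such that $F(q,\nu)-\nu\Delta_0>R_0-\epsilon$ implies

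$$
\begin{aligned}
H(q)&\le\log2+\theta &&\text{if }\nu\le\nu_c,\\
H(q)&\ge\log2+2\theta &&\text{if }\nu\ge\nu_c\text{ and }q\text{ is symmetric}.
\end{aligned} \tag{12}
$$

For all $\Delta>\Delta_0$ close enough to $\Delta_0$,

$$
R_0-\epsilon<R_+(\Delta)<R_-(\Delta)=R_{\max}. \tag{13}
$$

Since $F$ is concave in $q$ and invariant under reflection, $R_+(\Delta)$ is attained by a symmetric $q$. Hence (12) gives

$$
E_{\rm M}(R_+(\Delta))\le\log(n/2)-2\theta .
$$

Any $q$ with $R(\Delta|q)>R_+(\Delta)$ has $L(q,\nu)>R_+(\Delta)$ for some $\nu<\nu_c$. Hence (12) also gives

$$
E_{\rm M}(R_+(\Delta)+0)\ge\log(n/2)-\theta .
$$

This proves the jump.

Passing to a fine symmetric grid preserves concavity and reflection invariance. It changes $F$ by a uniformly small amount for $\nu\le(\log n)/\Delta$. Since the inequalities in (13) are strict, the same two applications of (12) go through. ∎

**Remark 3.** The argument does not cover $n=4$, and we leave that case open. Theorem 2 makes no claim for the convention $\mathcal Y=\mathcal X$.

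## V. Proofs of Lemmas 4–6

In the first two proofs we drop the subscript $B$ from $\gamma_B$ and $\kappa_B$.

*Proof of Lemma 4:* Insert an optimal $p$ of (4) in (2). Jensen's inequality gives $1/N_B(\nu)\ge e^{-\gamma\nu}$.

Let $p_\nu$ be optimal in (2). For each $x\in B$ we have $\mathrm E_{p_\nu}e^{-\nu d(x,Y)}\ge1-\gamma\nu$. Since $d$ is bounded on $B\times\mathcal Y_B$, this gives $\mathrm E_{p_\nu}d(x,Y)\le\gamma+O(\nu)$. Thus every weak limit point of $p_\nu$ as $\nu\downarrow0$ is optimal in (4), and $\mathrm E_{u\times p_\nu}d^2\le\kappa+o(1)$. Also $\mathrm E_{u\times p_\nu}d\ge\gamma$, because $u$ is optimal. Therefore

$$
\frac1{N_B(\nu)}\le\mathrm E_{u\times p_\nu}e^{-\nu d}\le1-\gamma\nu+\frac\kappa2\nu^2+o(\nu^2).
$$

Taking reciprocals finishes the proof. ∎

*Proof of Lemma 5:* Let $p$ attain $\kappa$. Optimality in (4) gives

$$
\mathrm E_u\,d(X,y)=\gamma\ \text{ for }p\text{-almost all }y,\qquad \mathrm E_p\,d(x,Y)=\gamma\ \text{ if }u(x)>0. \tag{14}
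$$

Since $\gamma>0$ and $B\subseteq\mathcal Y_B$, the support of $u$ has at least two points. We write $u_i=u(x_i)$.

*Step 1: $u$ is supported on two points $x_1,x_2$.* By (14), $u_id(x_i,y)\le\gamma$ for $p$-almost all $y$. Hence

$$
\kappa=\sum_{i=1}^2\mathrm E_p\big[u_id(x_i,Y)^2\big]\le\gamma\sum_{i=1}^2\mathrm E_p\,d(x_i,Y)=2\gamma^2 .
$$

So $c_B\ge0$, which proves the first assertion.

Suppose $c_B=0$. Then almost surely each $u_id(x_i,Y)$ is $0$ or $\gamma$. Their sum is $\gamma$, so $p$ is supported on $\{x_1,x_2\}$. Now (14) gives $d(x_1,x_2)=2\gamma$. Testing the optimality of $u$ at $y=x_1$ and $y=x_2$ gives $u_1=u_2=1/2$. Testing it at a general point then gives

$$
d(x_1,y)+d(x_2,y)\ge d(x_1,x_2)\quad\text{for all }y\in\mathcal Y_B. \tag{15}
$$

*Step 2: $d$ violates the triangle inequality.* Let $d(x_1,z)+d(x_2,z)<d(x_1,x_2)$. Under the convention $\mathcal Y=\mathcal S$, take $B=\{x_1,x_2\}$. Then $z\in\mathcal Y_B$ violates (15), so $c_B>0$.

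Under the convention $\mathcal Y=\mathcal X$, take $B=\{x_1,x_2,z\}$. For each of the three points $y\in B$,

$$
d(z,y)\le\frac{d(z,x_2)}{d(x_1,x_2)}\,d(x_1,y)+\frac{d(z,x_1)}{d(x_1,x_2)}\,d(x_2,y).
$$

The two coefficients sum to less than $1$. Hence $\mathrm E_p\,d(z,Y)<\gamma$, and $u(z)=0$ by (14). Step 1 again gives $c_B>0$.

*Step 3: $d$ is a metric, and some triple $B=\{x_1,x_2,x_3\}$ satisfies all three triangle inequalities strictly.* We first show that $d(X,Y)\le\delta_B$ almost surely under $u\times p$. Suppose $u_1>0$ and $d(x_1,y)>\delta_B$. Label the other two points so that $u_2\ge u_3$. The triangle inequality gives

$$
\mathrm E_u\,d(X,y)>u_1d(x_1,x_2)+u_3d(x_3,x_2)=\mathrm E_u\,d(X,x_2)\ge\gamma .
$$

By (14), such points $y$ form a $p$-null set. The same holds with $x_2$ or $x_3$ in place of $x_1$.

Moreover $\delta_B\le2\gamma$, because $d(x,x')\le\mathrm E_p[d(x,Y)+d(x',Y)]$. Therefore

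$$
\kappa=\mathrm E_{u\times p}\,d^2\le2\gamma\,\mathrm E_{u\times p}\,d=2\gamma^2 .
$$

Suppose equality holds. Then $d(X,Y)\in\{0,2\gamma\}$ almost surely. By (14), $p$ gives mass $1/2$ to each point in the support of $u$. So $p$ is uniform on two points of $B$, say $x_1$ and $x_2$, with $d(x_1,x_2)=2\gamma$. It follows that

$$
d(x_3,x_1)+d(x_3,x_2)=2\,\mathrm E_p\,d(x_3,Y)\le d(x_1,x_2),
$$

contrary to the choice of $B$. Thus $c_B>0$.

*Step 4: $d$ is a metric, and in every triple one distance is the sum of the other two.* Given a finite set $C$, use (A) to choose $z$ with $d(x,z)>\delta_C$ for all $x\in C$. Then $d(x,x')=|d(x,z)-d(x',z)|$ on $C$. So every finite subset of $(\mathcal S,d)$ embeds isometrically in the real line.

Suppose $m\ge2$, and consider the $l^2$ points $(i,j,0,\dots,0)$ with $1\le i,j\le l$. By (A), their mutual distances are bounded below by a positive constant independent of $l$. By the triangle inequality, their diameter is $O(l)$. For large $l$ this is impossible on a line. Hence $m=1$.

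For $z\ne0$, the points $0,z,\dots,lz$ are distinct and have consecutive distances $\phi(z)$. Their images on the line must form an arithmetic progression, so $\phi(lz)=l\phi(z)$. Evenness and continuity give $\phi(z)=\phi(1)|z|$. Thus $d$ is an absolute error. ∎

*Proof of Lemma 6:* Write $N_j,\gamma_j,c_j$ for the quantities attached to $B_j$. Choose $B_1$ with $c_1>0$ by Lemma 5. By Lemma 4 and $N_1\le3$, the number $\Gamma=\sup_{\nu>0}(N_1(\nu)-1)/\nu$ is finite and at least $\gamma_1$. Put

$$
\Delta_\phi=\min\{\gamma_1/2,\ 2c_1/\Gamma\}.
$$

We use induction on $k$. Besides a)–c), we maintain

$$
\sum_{j=1}^kw_j\gamma_j<\Delta,\qquad \gamma_j\ge\gamma_1,\qquad c_j\ge0,\qquad w_1c_1>\Delta^2/2. \tag{16}
$$

The first two conditions imply $w_0>1/2$. The induction starts from $\bar N\equiv1$ and $\sigma_0=\infty$.

Suppose $k-1$ sets have been chosen, and let $\bar N$ be the corresponding function (5). Put $\eta=\Delta-\sum_{j<k}w_j\gamma_j>0$. We move a weight $w_k<\eta/\gamma_k$ from $w_0$ to a new set $B_k$. This replaces $\bar N$ by $\bar N+w_k(N_k-1)$.

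For $k=1$ the set is $B_1$. For $k\ge2$ take $B_k=\{0,z\}$ with $\|z\|$ large. Then $c_k\ge0$ by Lemma 5, and by (A),

$$
\gamma_k\ge\tfrac12\min_y[\phi(y)+\phi(z-y)]\to\infty\qquad(\|z\|\to\infty).
$$

The function $f$ increases by at most $w_k<\Delta/\gamma_k$, uniformly in $\nu$. Fix $z$ so large that $\gamma_k\ge\gamma_1$ and that any such increase preserves the earlier strict inequalities. These are the inequalities $f<0$ on the compact intervals $[\sigma_j,2\sigma_j]$, together with b) and c), for $j<k$.

It remains to choose $w_k$ and $\sigma_k$. For $0<\nu\le\sigma_{k-1}$ define

$$
r(\nu)=\frac{e^{\nu\Delta}-\bar N(\nu)}{N_k(\nu)-1}.
$$

This function is continuous, and it is positive by the induction hypothesis. The new value of $f(\nu)$ has the sign of $w_k-r(\nu)$. By Lemma 4, $r(0+)=\eta/\gamma_k$, and

$$
\bar N(\nu)+\frac\eta{\gamma_k}(N_k(\nu)-1)\ge1+\Delta\nu+C\nu^2-o(\nu^2),\qquad C=\sum_{j<k}w_jc_j+\frac{\eta c_k}{\gamma_k}.
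$$

For $k=1$ we have $C=\Delta c_1/\gamma_1>\Delta^2/2$. For $k\ge2$ we have $C\ge w_1c_1>\Delta^2/2$. In both cases the left side exceeds $e^{\nu\Delta}$ for small $\nu>0$, which means $r(\nu)<r(0+)$.

Consequently $r$ attains a minimum $w^*\in(0,\eta/\gamma_k)$ at some $\nu^*>0$. For $k=1$ this also uses $r(\nu)\to\infty$ as $\nu\to\infty$. Choose $\sigma_k<\nu^*/2$ so small that the infimum of $r$ on $(0,2\sigma_k]$ exceeds $w^*$.

Now take a rational $w_k$ slightly larger than $w^*$. The new $f$ is negative on $(0,2\sigma_k]$ and positive at $\nu^*$. Its maximum $f_k$ between $2\sigma_k$ and $\sigma_{k-1}$ tends to $0$ as $w_k\downarrow w^*$. So b) and c) hold when $w_k$ is close enough to $w^*$.

Finally, for $k=1$ we have $r\ge\Delta/\Gamma$. Hence $w_1c_1>\Delta c_1/\Gamma>\Delta^2/2$, and (16) holds at every stage. ∎

## Appendix: Proof of Lemma 8

Let $b$ be the smallest nonnegative letter of $\mathcal X$. Then $b=1/5$ if $n=6$, and $b\le1/7$ in all other cases of the lemma. For $\beta>0$ put

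$$
T=\tanh\beta,\qquad V(\beta)=\frac\beta{2T},\qquad V_b(\beta)=\frac{\log\cosh\beta-\log\cosh b\beta}{1-b^2}.
$$

Both $V$ and $V_b$ increase to infinity, and $V(0+)=1/2$. Their ratio is

$$
\frac{V_b(\beta)}{V(\beta)}=\int_b^1\frac{T\tanh\beta x}{x}\cdot\frac{2x\,dx}{1-b^2}.
$$

It increases strictly in $\beta$ from $0$ to $2/(1+b)>1$. It decreases in $b$, since it is an average over $[b,1]$ of a decreasing function. So $V_b=V$ has a unique root $\beta_c$, which increases with $b$. Put $\nu_c=V(\beta_c)$.

Direct evaluation gives the following values, rounded to three decimals.

| $b$ | $\beta$ | $V_b(\beta)$ | $V(\beta)$ |
|---|---|---|---|
| $0$ | $1.44$ | $0.801$ | $0.806$ |
| $1/5$ | $1.46$ | $0.810$ | $0.813$ |
| $1/5$ | $1.47$ | $0.818$ | $0.817$ |

Hence $1.44<\beta_c<1.47$ in all cases, and $\beta_c>1.46$ if $b=1/5$. At $\nu=V(\beta)$ the minimizer in (10) is $a=T$. Thus $\Delta_c=1-\tanh^2\beta_c\in(0.19,0.21)$.

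*Part a).* Let $p$ be uniform on $\{-a,a\}$ and put $\beta=2\nu a$. Then

$$
\ell(x):=-\log\mathrm E_p\,e^{-\nu(x-Y)^2}=\nu a^2+\nu x^2-\log\cosh\beta x .
$$

This is a convex function of $x^2$. Hence

$$
g(\nu)\le\max\{\ell(b),\ell(1)\},\qquad \ell(1)-\ell(b)=(1-b^2)(\nu-V_b(\beta)), \tag{17}
$$

where $V_b(0)=0$.

For $0<\nu<\nu_c$, take the minimizer $a$ of (10). Either $\beta=0$, or $\nu=V(\beta)>V_b(\beta)$. In both cases $\ell(x)<\ell(1)=g_1(\nu)$ for all letters with $|x|<1$. Since $F(q,\nu)\le\sum_xq(x)\ell(x)$, part a) follows, with the endpoints covered by continuity.

*Part c).* For $\nu\ge\nu_c$, define $\beta\ge\beta_c$ by $V_b(\beta)=\nu$, and put $a=\beta/(2\nu)$. Then $a\le T$, with equality at $\nu_c$. By (17),

$$
g(\nu)\le\bar g(\nu):=\frac{\beta^2}{4\nu}+\nu-\log\cosh\beta,\qquad g(\nu_c)=\bar g(\nu_c).
$$

Put $v=V_b'(\beta)=(T-b\tanh b\beta)/(1-b^2)$. Since $bT\le\tanh b\beta<T$, we have $0<v\le T$. Therefore

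$$
\bar g'(\nu)=1-a^2-\frac{T-a}{v}\le\frac aT-a^2\le\frac1{4T^2}<\frac13. \tag{18}
$$

The last step uses $T>\tanh1.44>0.893$. This proves c).

*Part b).* We first show that $g=\bar g$ just to the right of $\nu_c$. Let $q$ be the symmetric distribution with mass $1-t$ on $\{\pm1\}$ and mass $t$ on $\{\pm b\}$, where

$$
t=\frac{T-a}{T-b\tanh b\beta}\ge0 .
$$

Note that $t\to0$ as $\nu\downarrow\nu_c$. Put $U(y)=\mathrm E_q\,e^{-\nu(X-y)^2}$. On the support of $q$ we have $\ell(x)=\bar g(\nu)$, and so

$$
e^{-\nu(x-a)^2}=e^{-\bar g(\nu)}(1+\tanh\beta x).
$$

By the choice of $t$, $\mathrm E_q[X\tanh\beta X]=a$. It follows that $U(\pm a)=e^{-\bar g(\nu)}$ and $U'(\pm a)=0$.

At $\nu=\nu_c$ we have $U(y)=e^{-\nu-\nu y^2}\cosh2\nu y$. Its only global maximizers are $\pm a$. They are nondegenerate, because there

$$
(\log U)''=2\nu\Big(\frac{2\beta}{\sinh2\beta}-1\Big)<0 .
$$

Hence the critical points $\pm a$ remain the global maximizers for $\nu$ slightly larger than $\nu_c$. For these $\nu$, (2) gives $g\ge\bar g$, and so $g=\bar g$.

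By the equality in (18), $\bar g'(\nu_c)=\Delta_c$. It remains to show $\bar g''(\nu_c)>0$. At $\beta=\beta_c$ we have $a=T$ and $da/d\beta=(T/\beta)(1-2Tv)$. Differentiating the equality in (18) gives

$$
v^2\,\bar g''(\nu_c)=\frac T\beta\Big[(2Tv-1)^2-\frac{2\beta}{\sinh2\beta}\Big]. \tag{19}
$$

We have $v\ge(T-\beta b^2)/(1-b^2)$, and this bound decreases in $b$. Also $2\beta/\sinh2\beta$ decreases in $\beta$. The bounds on $\beta_c$ now give the following.

| Case | $T$ | $v$ | $(2Tv-1)^2$ | $2\beta/\sinh2\beta$ |
|---|---|---|---|---|
| $b\le1/7$ | $>0.893$ | $>0.880$ | $>0.326$ | $<0.325$ |
| $b=1/5$ | $>0.897$ | $>0.873$ | $>0.320$ | $<0.316$ |

In both cases (19) is positive, which proves b). ∎
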